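# Sparsity Heterogeneity as a Computational Resource for Clustering Multi-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sparsity heterogeneous mixture multi-layer stochastic block model of Wang, Li and Zhang, the guarantees for layer clustering weaken as the layer densities become more unequal. This paper shows that unequal densities can make the problem computationally easier, and quantifies the effect. There are $N$ nodes, $L$ layers of bounded expected degree, and $M\to\infty$ layer groups with $L\gg M\log M$. Each group has its own two-community planted partition. The results involve an explicit function $u_k$ of the sparsity profile. An algorithm running in time $L^kN^{O(1)}$ has clustering risk at most $u_k(1+\delta)+o(1)$, provided $L,M^2\le N^{1-\epsilon}$ and every layer has $\gg kM\log^2N$ expected edges. For $k=o(L/M)$, every polynomial estimator of degree at most $c\min(k,N^{1/5})$ has risk at least $u_k(1-\delta)-o(1)$. In one example, moving a vanishing fraction of the edges into a few layers lowers the resulting threshold by a factor of almost five. An information-theoretic lower bound is also given, and is attained when every layer has $\gg L\log^2N$ expected edges.

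## 1 Introduction

A multi-layer network records several kinds of relations on one set of nodes. When many layers are observed, they often fall into groups that share a community structure. Pooling a group reveals communities that no single sparse layer shows, but the communities are also what identifies the group. A clustering method has to break this circle.

The mixture multi-layer stochastic block model of Jing et al. (2021) formalizes the problem. Wang, Li and Zhang (2026) gave each layer its own sparsity parameter $\rho_l$, obtaining the model SH-MMSBM, and proposed the tensor method HINTS. Their sufficient conditions become more demanding as $\rho_{\max}/\rho_{\min}$ grows. They conclude that heterogeneity is a cost which a larger network can offset.

Optimality has been studied in related models. Lyu, Li and Xia (2023) found the minimax error exponent for two layer groups. Pensky (2025) obtained perfect clustering in a more general subspace model. Lei, Zhang and Zhu (2024) exhibited a statistical-computational gap for one partition observed through equally dense layers of unknown sign. Gong, Huang and Li (2026) allowed unequal degrees for boundedly many layers carrying noisy copies of one partition, and found a sharp threshold with no such gap. For a single matrix or graph, sharp lower bounds against low-degree estimators were proved by Sohn and Wein (2025) and Chin et al. (2025).

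To our knowledge, none of these results describes how the difficulty of layer clustering depends on the way edges are shared among layers. This dependence turns out to be strong. In the example of Section 4, equally dense layers have their computational threshold at $\tau=1$, where $\tau$ is a normalized total degree. Now move a fraction $O(1/M)$ of the edges into $2M$ layers, each still too sparse to reveal its own communities. The threshold falls to $\frac32e^{-2}\approx0.203$.

Two mechanisms are responsible. First, one can guess a few layers that belong to the same group. Their signal adds to that of the pooled network, and denser layers make the guess more valuable. Second, removing a recovered group reduces the noise seen by the others, which can start a cascade.

This paper makes three contributions, all for the two-community planted partition version of SH-MMSBM under Assumption 1.

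(1) We give an algorithm that guesses $k$ layers at a time and peels off recovered groups. Under the size conditions of Assumption 2, its risk is bounded by an explicit function of the sparsity profile.

(2) We prove that the same function, up to an arbitrarily small change of argument, bounds from below the risk of all polynomials of degree $c\min(k,N^{1/5})$, when $k=o(L/M)$.

(3) We deduce a threshold formula. When all layer degrees tend to zero, equal sparsity is the least favorable profile in this formula. We also give the information-theoretic counterpart.

Several ingredients come from earlier work. Guessing part of a hidden set appears in Alon, Krivelevich and Sudakov (1998) and Ding et al. (2024), and peeling in Ailon, Chen and Xu (2013). Kong et al. (2020) showed that a few large batches help in mixed linear regression. Our path statistics follow Massoulié (2014) and Hopkins and Steurer (2017). The lower bound starts from an orthogonal expansion in the noise, as in Schramm and Wein (2022) and Sohn and Wein (2025). In place of their cumulants and dual certificates, it uses a contraction argument inspired by the random-walk representation of Aizenman (1982) and by Kirkwood–Salsburg equations (Gruber and Kunz, 1971).

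Section 2 presents the model and the algorithm. Section 3 states the results, Section 4 works out the example, and Section 5 concludes. All proofs are in the Supplementary Materials.

**Notation.** Limits are taken as $N\to\infty$, and $a\gg b$ means $b/a\to0$. The constants $c,C$ depend only on the fixed parameters $\theta,\delta,C_0$. For an array indexed by the pairs $i<j$ of a node set, $\operatorname{avg}$ is the average over those pairs.

## 2 Methodology

### 2.1 The Model and Its Sparsity Profile

The layer labels $g_1,\dots,g_L$ are uniform on $[M]$. The community labels $x_i^m$, for $i\in[N]$ and $m\in[M]$, are uniform on $\{\pm1\}$. All are independent. Write $\chi_{ij}^m=x_i^mx_j^m$. Given the labels, the observations are independent, with
$$
\mathcal A_{ijl}\sim\operatorname{Bernoulli}\{p_l(1+\theta\chi_{ij}^{g_l})\},\qquad i<j,\qquad p_l=\frac{\rho_l}{1+\theta}.
$$
This is design (B1) of Wang, Li and Zhang with two communities per group. Diagonal entries carry no information on the labels and are omitted.

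Define the *strength* of layer $l$ and the *pooled strength* by
$$
a_l=\theta^2Np_l,\qquad \tau=M^{-2}\sum_{l=1}^La_l .
$$
Thus $a_l=1$ is the Kesten–Stigum threshold of a single layer. Let $L_m$ and $\sigma_m$ be the size and total strength of group $m$. Let $\alpha_m(k)$ be the total strength of its $k$ strongest layers, or of all its layers if it has fewer. The integer $k\ge1$ may depend on $N$. Put
$$
F_k(z)=\mathbb P\{\alpha_1(k)\le z\},\qquad
u_k(z)=\sup\{u\in(0,1]:F_k(z-\tau/u)\ge u\},\tag{2.1}
$$
with $\sup\emptyset=0$. Both functions are deterministic.

The meaning of (2.1) is as follows. When a fraction $u$ of the groups remains, their pooled strength is about $\tau/u$, and group $m$ can be recovered if $\alpha_m(k)+\tau/u>1$. So $u_k(1)$ is the fraction at which the cascade stops.

Let $\operatorname{err}(g,\hat g)$ be the fraction of misclustered layers, minimized over label permutations. For real-valued estimators of $Y_{ll'}=\mathbb I(g_l=g_{l'})$, define the clustering risk
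$$
\mathcal R(\hat Y)=\frac{M}{L(L-1)}\sum_{l\ne l'}\mathbb E(\hat Y_{ll'}-Y_{ll'})^2 .
$$
The trivial estimator $\hat Y=0$ has risk $1$.

### 2.2 Anchored Clustering with Peeling

The algorithm uses $M,k,\theta$ and a constant $\delta\in(0,1)$, but not the sparsity parameters. Set
$$
T=\lceil12/\delta\rceil,\quad s=\left\lceil\frac{3\log N}{\log(1+\delta/6)}\right\rceil,\quad n=2s+1,\quad K=M\log N .
$$
Choose disjoint node sets $U_0,\dots,U_T$, each of size $\lfloor\delta N/\{10(T+1)\}\rfloor$, and let $V$ contain the other nodes. The *score* of a set of layers is the sum of its $k$ largest edge counts inside $U_0$.

Consider a *pool* $\mathcal P\subseteq[L]$, thought to consist of $M'$ groups, and an *anchor* $S\subseteq\mathcal P$, thought to lie in one group. Let $w_l$ equal $1$ on $S$, $1/M'$ on $\mathcal P\setminus S$, and $0$ elsewhere. For centering constants $\bar p,\bar p'\in N^{-3}\mathbb Z\cap[0,1]$, put
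$$
X_{ij}=\sum_lw_l\mathcal A_{ijl}-\bar p,\qquad X'_{ij}=\sum_{l\in S}\mathcal A_{ijl}-\bar p'.
$$
For $i<j$ in $U_t$, let $P_{ij}$ be the average of
$$
\xi_\pi\,X'_{v_sv_{s+1}}\prod_{0\le r<n,\ r\ne s}X_{v_rv_{r+1}}
$$
over all paths $\pi=(i=v_0,v_1,\dots,v_n=j)$ with distinct interior nodes in $V$.

The weights $\xi_\pi$ implement color coding (Alon, Yuster and Zwick, 1995). Let $\varpi=(2s)!/(2s)^{2s}$ and draw $\lceil1/\varpi\rceil$ independent uniform colorings of $V$ with $2s$ colors. Then $\xi_\pi$ is $1/\varpi$ times the fraction of colorings in which the interior nodes have distinct colors. Dynamic programming over color sets computes $P$ in $e^{O(s)}N^{O(1)}=N^{O(1)}$ operations.

Rescale $P$ by a positive factor so that $\operatorname{avg}P^2=K$, and truncate its entries to $[-8K,8K]$. Call the result a *test* $\psi$, with $\psi=0$ if $P=0$. Each test gives one coordinate of a layer embedding,
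$$
\hat\nu_l(\psi)=\frac{\sum_{i<j\in U_t}\psi_{ij}\mathcal A_{ijl}}{\sum_{i<j\in U_t}\mathcal A_{ijl}},\qquad 0/0=0 .
$$
As in SCORE (Jin, 2015) and HINTS, taking a ratio removes the scale of the layer.

**Algorithm 1.** Start with the single *cell* $[L]$. Call a cell *small* if it has at most $1.5L/M$ layers. For $t=1,\dots,T$:

1. For each $0\le j<M$ not exceeding the number of small cells, form a pool by deleting the $j$ small cells of highest score, and set $M'=M-j$.
2. Compute the test on $U_t$ for every such pool, every anchor with $1\le|S|\le k$, and every $\bar p,\bar p'$.
3. Join $l$ and $l'$ if $|\hat\nu_l(\psi)-\hat\nu_{l'}(\psi)|\le\theta/8$ for all tests computed so far. The connected components are the new cells.

Output the final cells as $\hat g$, merging arbitrarily if there are more than $M$. Set $\hat Y_{ll'}=1$ if $l$ and $l'$ lie in the same small cell, and $0$ otherwise.

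The algorithm uses $L^kN^{O(1)}$ arithmetic operations, with an exponent depending on $\delta$.

## 3 Theoretical Results

### 3.1 Assumptions and Propositions

**Assumption 1.** The parameter $\theta\in(0,1)$ is fixed, $N\rho_{\max}\le C_0$, $M\to\infty$, and $L\gg M\log M$.

**Assumption 2.** For a fixed $\epsilon>0$, $\max(L,M^2)\le N^{1-\epsilon}$. Moreover, $N^2\rho_{\min}\gg kM\log^2N$.

The number of groups may diverge arbitrarily slowly. Assumption 2 is needed only for the algorithm, and it permits a sparsity ratio that is polynomial in $N$.

Call $g$ *regular* if, for all $m$,
$$
\left|\frac{ML_m}{L}-1\right|\le\left(\frac{M\log M}{L}\right)^{1/3},\qquad
|\sigma_m-M\tau|\le C\left(\sqrt{M\tau\log M}+\log M\right).\tag{3.1}
$$
Under Assumption 1, Bernstein's inequality shows that $g$ is regular with probability tending to one.

**Proposition 3.1.** *Suppose Assumptions 1–2 hold, and condition on a regular $g$. Let $\mathcal P$ be a fixed union of $M'\ge M/\log M$ groups, including a group $m$ with*
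$$
\alpha_m(k)+M\tau/M'\ge1+\delta/2 .
$$
*Take the $k$ strongest layers of group $m$ as the anchor. For suitable $\bar p,\bar p'$, with probability $1-o(1/M)$ the test satisfies*
$$
\operatorname{avg}\{\psi(\chi^m-\chi^h)\}\ge1/4\quad\text{for all }h\ne m .
$$
*The probability bound is uniform in $g$, $\mathcal P$ and $m$.*

Thus the anchor strength and the pooled strength add. The next proposition is a converse. Call a layer *heavy* if $a_l>1/k$, and *light* otherwise.

**Proposition 3.2.** *Let $M,L$ be arbitrary and $N\rho_{\max}\le C_0$. Condition on the labels of the heavy layers, and put*
$$
\Lambda=M^{-2}\sum_{l\ \rm light}a_l+\max_m\sum_{l\ {\rm heavy},\ g_l=m}a_l .
$$
*Suppose that one of the following holds:*

*(a) $\Lambda\le1-\delta$ and $D\le c\min(k,N^{1/5})$;*

*(b) $\Lambda\le(1-\theta)(1-\delta)$ and $D\le c\min(k,N)$.*

*Then, for distinct light layers $l,l'$ and every polynomial $f(\mathcal A)$ of degree at most $D$,*
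$$
|\mathbb E(f\mid g_l=g_{l'})-\mathbb Ef|\le C(D/k)^{1/2}(\mathbb Ef^2)^{1/2}.
$$

The coefficients of $f$ may depend on all model parameters and on the heavy labels.

### 3.2 Main Theorems

Throughout, $\delta\in(0,1)$ is fixed.

**Theorem 3.1 (Attainable risk).** *Under Assumptions 1–2, Algorithm 1 satisfies*
$$
\operatorname{err}(g,\hat g)\le u_k(1+\delta)+o_P(1),\qquad \mathcal R(\hat Y)\le u_k(1+\delta)+o(1).
$$

In particular, taking $k=1$ gives consistency in polynomial time whenever $\liminf\tau>1$.

For comparison, the rank and condition number in Wang, Li and Zhang are here $r=M+1$ and $\kappa\asymp M^{1/2}$. Their quantities also satisfy $\gamma_{\min}\le\rho_{\max}\sum_l\rho_l/M$ and $L_{\min}\le L/M$. Their condition (3.2) therefore requires $\tau\gtrsim M^9(\rho_{\max}/\rho_{\min})^2$, even before logarithmic factors.

**Theorem 3.2 (Low-degree lower bound).** *Suppose Assumption 1 holds and $k=o(L/M)$. Let every $\hat Y_{ll'}$ be a polynomial in $\mathcal A$ of degree at most $D$.*

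*(a) If $D\le c\min(k,N^{1/5})$, then $\mathcal R(\hat Y)\ge u_k(1-\delta)-o(1)$.*

*(b) If $D\le c\min(k,N)$, then $\mathcal R(\hat Y)\ge u_k((1-\theta)(1-\delta))-o(1)$.*

Theorem 3.2 is an unconditional statement about polynomials. It is not a lower bound on running time. Degree $D$ is conjectured to represent time $e^{D}$, up to logarithmic factors in the exponent (see Sohn and Wein, 2025), and in that sense part (a) matches Theorem 3.1. Evidence against polynomial time requires applying it with $k\gg\log N$.

**Corollary 3.1 (Threshold).** *Let*
$$
\tau_k^*=\sup_{0\le z\le1}(1-z)F_k(z).
$$
*If $\tau\ge\tau_k^*+\delta$, then under Assumptions 1–2 both $\operatorname{err}$ and $\mathcal R$ can be made to vanish in time $L^kN^{O(1)}$. If $\tau\le\tau_k^*-\delta$, then under the conditions of Theorem 3.2(a), $\mathcal R(\hat Y)\ge\delta-o(1)$.*

This is the formula of Daniels (1945) for the breaking load of a bundle of threads. Each group is a thread that withstands a load of $1-\alpha_m(k)$, and the surviving threads share the load equally.

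**Corollary 3.2 (Diffuse profiles).** *Suppose $\max_la_l\to0$. Order the strengths as $a_{(1)}\ge a_{(2)}\ge\cdots$ and put*
$$
\Phi(k)=\frac1{M^2}\sum_{l=1}^La_l+\frac1M\sum_{l\le\min(kM,L)}a_{(l)} .
$$
*If $\Phi(k)\ge1+\delta$, then under Assumptions 1–2 both $\operatorname{err}$ and $\mathcal R$ can be made to vanish in time $L^kN^{O(1)}$. If $\Phi(k)\le1-\delta$, then under the conditions of Theorem 3.2(a), $\mathcal R(\hat Y)\ge1-o(1)$.*

Transferring strength from a weaker layer to a stronger one never decreases $\Phi(k)$. For a given expected number of edges, equal sparsity therefore minimizes $\Phi(k)$ for all $k$ at once.

**Theorem 3.3 (Information-theoretic limit).** *Under Assumption 1, every estimator satisfies*
$$
\operatorname{err}(g,\hat g)\ge\mathbb P(\sigma_1\le1-\delta)-o_P(1).
$$
*If Assumption 2 also holds with $k=\lceil2L/M\rceil$, Algorithm 1 has $\operatorname{err}(g,\hat g)\le\mathbb P(\sigma_1\le1+\delta)+o_P(1)$.*

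Since $\mathbb E\sigma_1=M\tau$, this limit for diffuse profiles is at $\tau=1/M$. The function $\Phi(k)$ interpolates between that limit and $\tau=1$.

## 4 Numerical Illustration

The values in this section are exact limits, not simulations. Let $M=\lceil N^{1/10}\rceil$ and $L=\lceil N^{1/2}\rceil$, and fix $\tau>0$. Compare two profiles with the same $\tau$.

- **(P1)** All strengths are equal, and hence of order $N^{-3/10}$.
- **(P2)** There are $2M$ layers of strength $1/2$. The other layers share the remaining strength equally.

The dense layers in (P2) carry a fraction $1/(M\tau)$ of the expected edges. The number $\Xi$ of them in group 1 converges in law to $\operatorname{Poisson}(2)$.

Let $2\le k\le N^{1/5}$. Then $\alpha_1(k)=o(1)$ under (P1), and $\alpha_1(k)=\frac12\min(k,\Xi)+o(1)$ under (P2). Hence $\tau_k^*$ tends to $1$ and to $\max(e^{-2},\frac32e^{-2})=\frac32e^{-2}$, respectively. Under (P2) with $\tau<\frac32e^{-2}$ and small $\delta$, (2.1) gives $u_k(1\pm\delta)\to\lim\mathbb P(\Xi\le1)=3e^{-2}$.

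**Table 1.** Limiting risk. Each entry is attained in polynomial time and cannot be improved by polynomials of degree $cN^{1/5}$.

| Profile | $0<\tau<\frac32e^{-2}$ | $\frac32e^{-2}<\tau<1$ | $\tau>1$ |
|---|---|---|---|
| (P1) | $1$ | $1$ | $0$ |
| (P2) | $3e^{-2}\approx0.406$ | $0$ | $0$ |

At $\tau=0.21$ under (P2), the cascade has three rounds. Groups with at least two dense layers are recovered first. This raises the pooled strength to $0.52$, which suffices for groups with one dense layer. It then rises to $1.55$, and the remaining groups follow.

## 5 Conclusion

In the model studied here, the densest layers act as inexpensive starting points for clustering, and recovered groups help to expose the others. One function of the sparsity profile describes both what Algorithm 1 attains and what low-degree polynomials cannot improve.

The algorithm is meant to locate the threshold, and its polynomial exponent is large. A practical version, an extension to general block matrices, and the sharp constant at degrees above $N^{1/5}$ are not addressed here.

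## Supplementary Materials

### A.1 A Lemma on the Layer Labels

**Lemma A.1.** *Let $\mathcal L_m=\{l:g_l=m\}$, and let $\varphi$ be an increasing function on subsets of $[L]$. As $M\to\infty$, the empirical distribution function of $\varphi(\mathcal L_1),\dots,\varphi(\mathcal L_M)$ is uniformly within $o_P(1)$ of the distribution function of $\varphi(\mathcal L_1)$.*

*Proof.* Given $\mathcal L_1$, the set $\mathcal L_2$ contains each other layer independently with probability $1/(M-1)$. So $\mathbb P\{\varphi(\mathcal L_2)\le z\mid\mathcal L_1\}$ is increasing in $\mathcal L_1$, while $\mathbb I\{\varphi(\mathcal L_1)\le z\}$ is decreasing. By Harris' inequality, the indicators for different groups have nonpositive covariance. The empirical distribution function and its left limit thus have variance at most $1/M$ at each point. Monotonicity and a finite grid of quantiles give uniformity. ∎

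### A.2 Proof of Proposition 3.1

**Step 1: normalization.** Write $\alpha=\alpha_m(k)$, $\tau'=M\tau/M'$ and $b_h=\sum_{g_l=h}w_la_l$. By (3.1), $\sigma_h/M'=\tau'+o(1+\tau')$ uniformly in $h$. Therefore
$$
b_m=(1+o(1))(\alpha+\tau'),\qquad \max_hb_h\le(1+o(1))b_m,\qquad\sum_lw_l^2a_l\le(1+o(1))b_m .
$$
If $\alpha<1/2$, then $\tau'\ge1/2$ and $\alpha\ge\sigma_m/L_m\ge MM'/(4L)$. In all cases,
$$
B:=\max(1,1/\alpha)\le N^{1-\epsilon+o(1)}/M^2.\tag{A.1}
$$

Take $\bar p,\bar p'$ nearest to $\sum_lw_lp_l$ and $\sum_{l\in S}p_l$. Multiply $X$ by $\theta N/b_m$ and $X'$ by $\theta N/\alpha$, which does not change $\psi$. Below, $P$ is the path average of these matrices, before rescaling. With $x^0\equiv1$,
$$
\mathbb E(X\mid x)=\sum_{h=0}^Mc_h\chi^h,\qquad\mathbb E(X'\mid x)=\chi^m+c_0' .
$$
Here $c_m=1$, $|c_0|,|c_0'|\le1/N$, and $\bar c:=\max_h|c_h|=1+o(1)$. In particular $\bar c^{\,2n}=N^{o(1)}$.

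Let $W=1+\theta\sum_{h\ge1}q_h\chi^h$, where $q$ is the probability vector proportional to $\sum_{g_l=h}w_l^2a_l$. The squared conditional mean of $X$ is $O(M^2)=o(N)$, and $W\ge1-\theta$. So, entrywise,
$$
\mathbb E(X^2\mid x)\le\zeta NW,\qquad\mathbb E(X'^2\mid x)\le CB\zeta NW,\qquad\zeta=(1+\delta/3)^{-1}.\tag{A.2}
$$
Since $|V|\ge(1-\delta/10)N$, we have $\zeta N/(|V|-n)\le\zeta_1:=(1+\delta/6)^{-1}$ for large $N$. Also $\zeta_1^s\le N^{-3}$.

The functions $x^0,\dots,x^M$ are orthonormal. Integrating the conditional means over the interior nodes of a path with $\ell$ edges therefore gives, as a function of its endpoints,
$$
\sum_{h=0}^Mc_h^\ell\chi^h,\quad\text{or}\quad\chi^m+c_0^{\ell-1}c_0'\ \text{ if one edge carries }X'.\tag{A.3}
$$
By Khintchine's inequality, either function has $L^{2n}$ norm at most $2\sqrt{nM}\,\bar c^{\,\ell}$.

The coloring weights satisfy $\mathbb E\xi_\pi=1$ and $0\le\mathbb E\xi_\pi\xi_{\pi'}\le2$. They are independent for paths with disjoint interiors. In particular, for $h\in[M]$, the statistic $Q_h=\operatorname{avg}(P\chi^h)$ has mean $\mathbb I(h=m)$.

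**Step 2: pairs of paths.** Second moments of $P$ are averages over two independent uniform paths $\pi,\pi'$. Call the components of their intersection graph *overlaps*, allowing single nodes. An overlap is *inner* if it contains no endpoint. The pieces of each path between successive overlaps or endpoints are *arcs*.

Suppose $\pi\ne\pi'$ have $r$ inner overlaps and $w$ common edges. They then have $2(r+1)$ arcs and $w+r$ common interior nodes. An inner overlap is specified by two positions, a length and an orientation. So there are at most $(n+1)^2(2n^3)^r$ intersection patterns with $r$ inner overlaps. Each has probability at most $(|V|-n)^{-w-r}$.

For a given pair, take expectations in the following order.

1. Condition on $x$, so that distinct node pairs are independent.
2. Integrate the interior nodes of the arcs exactly, using (A.3).
3. Take absolute values. By (A.2) and Cauchy–Schwarz, each common edge contributes at most $\zeta NW$. There is a total extra factor of at most $CB$, needed only if a middle edge is common.
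4. Integrate the interior nodes of each overlap. Its product of $W$'s becomes $1+\sum_h(\theta q_h)^\ell\chi^h\le2$.
5. Apply Hölder's inequality to the at most $2n$ arc functions.

**Step 3: equal endpoints.** Consider $\mathbb EP_{ij}^2$. Suppose $r=0$ and the two end overlaps have lengths $w_1,w_2\le s$. Both arcs then contain their middle edge, so their functions are bounded by $2$. These patterns contribute at most $C\sum_{w_1,w_2}\zeta_1^{w_1+w_2}=O(1)$.

The other patterns with $r=0$, together with $\pi=\pi'$, have more than $s$ common edges. They contribute at most $BN^{1+o(1)}\zeta_1^s=o(1)$. By (A.1), the patterns with $r\ge1$ contribute at most
$$
BN^{o(1)}\sum_{r\ge1}(4nM)^{r+1}(Cn^3/N)^r=BM^2N^{-1+o(1)}=o(1).
$$
Hence $\mathbb EP_{ij}^2=O(1)$.

**Step 4: disjoint endpoints.** Consider $\mathbb E(P_{ij}\chi_{ij}^hP_{i'j'}\chi_{i'j'}^h)$ for four distinct nodes. A pair of disjoint paths gives exactly $\mathbb I(h=m)$.

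If $r\ge1$, also integrate the four endpoints before taking absolute values. Each endpoint selects one coefficient in (A.3), so its arc contributes at most $\bar c^{\,\ell}$. Only $2(r-1)$ arcs remain, and these patterns contribute at most
$$
BN^{o(1)}\sum_{r\ge1}(4nM)^{r-1}(Cn^3/N)^r=BN^{-1+o(1)}.
$$
In $Q_h^2$, endpoint pairs that share a node form a fraction $O(1/N)$ of the terms. Each such term has expectation $O(1)$ by Step 3. Thus
$$
\operatorname{Var}Q_h\le N^{-\epsilon+o(1)}/M^2 .
$$

**Step 5: truncation.** By Chebyshev's and Markov's inequalities, with probability $1-o(1/M)$ we have $Q_m-Q_h\ge1/2$ for all $h\ne m$, and $\operatorname{avg}P^2\le K$. Rescaling then multiplies $P$ by at least $1$. Truncation changes a rescaled entry $z$ by at most $z^2/(8K)$, which averages to $1/8$. Since $|\chi^m-\chi^h|\le2$, the separation remains at least $1/2-1/4$. ∎

### A.3 Proof of Proposition 3.2

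Assume $D\ge1$. An *edge* is now a pair $e=(\{i,j\},l)$, and sets of edges are multigraphs on $[N]$. Put
$$
g_e=g_l,\qquad\chi_e=\chi_{ij}^{g_l},\qquad\mu_e=(a_l/N)^{1/2},\qquad\phi_e=(\mathcal A_{ijl}-p_l)/\sqrt{p_l}.
$$
Given $(g,x)$, the $\phi_e$ are independent, with mean $\mu_e\chi_e$ and variance at least $(1-2p_l)(1+\theta\chi_e)$.

Write $f$ as a multilinear polynomial in $\phi$. Let $f_\beta$ be its mixed partial derivative over the edge set $\beta$, and let $\hat f(\beta)=\mathbb Ef_\beta(\mu\chi)$. For functions $\Psi$ supported on sets of at most $D$ edges, define
$$
\|\Psi\|^2=\sum_\beta\lambda_\beta\Psi(\beta)^2 .
$$
In case (a), $\lambda_\beta=(1-\theta)^{\operatorname{cyc}(\beta)}$, where $\operatorname{cyc}(\beta)$ is the number of edges outside a spanning forest. In case (b), $\lambda_\beta=(1-\theta)^{|\beta|}$. Fix $y>1$ with $y\theta\le1$ and $y^4(1-\delta/2)<1$.

**Step 1: two trail operators.** A *trail* $\pi=(v_0,e_1,v_1,\dots,e_\ell,v_\ell)$ is a walk with $\ell=|\pi|\ge1$ distinct edges. Let $R$ be an assignment of labels to $|R|\le D+3$ light layers. Define
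$$
t_{R,m}(\pi)=y^{2|\pi|}\,\mathbb P(g_e=m\text{ for all }e\in\pi\mid R)\prod_{e\in\pi}\mu_e .
$$
For $\Psi\ge0$, consider sums $\sum_\pi t_{R,m}(\pi)\Psi(\beta\cup\pi)$ over trails edge-disjoint from $\beta$.

- For $\mathcal T\Psi(\beta)$, sum over trails from $i$ to $j$ and maximize over $R,m,i,j$, allowing $i=j$.
- For $\mathcal T'\Psi(\beta)$, sum over closed trails whose first edge is in a given light layer, and maximize over $R,m$ and that layer.

We claim that
$$
\|\mathcal T\Psi\|\le C(D/N)^{1/2}\|\Psi\|,\qquad\|\mathcal T'\Psi\|\le C(D/k)^{1/2}\|\Psi\|.\tag{A.4}
$$

Fix a length $\ell$. Only $|\beta|+\ell\le D$ matters. For $1\le r<\ell$, let $d_r$ be the degree of $v_r$ in $\beta\cup\{e_{r+1},\dots,e_\ell\}$, and put $d(\beta,\pi)=\prod_rd_r$.

Inside a fixed multigraph $\gamma$, start along a directed edge and repeatedly choose a uniform unused edge at the current node. This walk follows $\pi$ with probability $1/d(\gamma\setminus\pi,\pi)$. Hence the sum of $1/d(\gamma\setminus\pi,\pi)$ over trails of length $\ell$ in $\gamma$ is at most $2D$.

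Apply Cauchy–Schwarz with weights $\lambda_{\beta\cup\pi}/d(\beta,\pi)$ and sum over $\beta$. The length-$\ell$ part of either operator then has squared norm at most $2DH_\ell$, where
$$
H_\ell=\max\sum_{|\pi|=\ell}t_{R,m}(\pi)^2\,d(\beta,\pi)\frac{\lambda_\beta}{\lambda_{\beta\cup\pi}}
$$
and the maximum is also over $\beta$. We sum separately over the layers and the nodes of $\pi$.

Choose the layers in order. A light layer that is neither in $R$ nor already used contributes $a_l/M^2$. A heavy layer contributes $a_l\mathbb I(g_l=m)$. The other light layers number at most $2D+3\le5D$, and each contributes at most $1/k$. So each step contributes at most $(\Lambda+5D/k)/N$.

For the nodes in case (a), add the edges to $\beta$ in reverse order. For $r\ge1$, the edge $e_{r+1}$ can close a cycle only if $d_r>1$. Thus
$$
\lambda_\beta/\lambda_{\beta\cup\pi}\le(1-\theta)^{-1-\#\{r:\,d_r>1\}}.
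$$
Given $v_{r+1},\dots,v_\ell$, we have $\sum_{v_r}(d_r-1)\le2D$. Therefore
$$
\sum_{v_r}d_r(1-\theta)^{-\mathbb I(d_r>1)}\le N+\frac{4D}{1-\theta}.
$$
In case (b), the ratio of weights is $(1-\theta)^{-\ell}$, which the stronger assumption on $\Lambda$ absorbs.

There are $\ell-1$ free nodes. For small $c$ we obtain $H_\ell\le CN^{-1}\{y^4(1-\delta/2)\}^\ell$ for $\mathcal T$. For $\mathcal T'$, the starting node adds a factor $N$, and the first layer contributes at most $1/(kN)$. So $N^{-1}$ is replaced by $k^{-1}$. Summing the norms over $\ell$ proves (A.4).

**Step 2: expansion along a trail.** A *state* $\omega=(R,Z)$ consists of a label assignment $R$ and a set $Z$ of pairs $(e,m)$ that are *switched off*. For a set of *sources* $J\subseteq[N]\times[M]$, define
$$
\langle\beta\rangle_{\omega,J}=\mathbb E\Big[\prod_{(i,m)\in J}x_i^m\cdot f_\beta\big((\mu_e\chi_e\,\mathbb I\{(e,g_e)\notin Z\})_e\big)\,\Big|\,R\Big].
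$$

A *site* is a light layer or a pair $(i,m)$. A layer *covers* all $(e,m)$ with $e$ in that layer. The site $(i,m)$ covers all $(e,m)$ with $e$ incident to $i$. The size $|\omega|$ is the least cardinality of a set of sites that contains the layers of $R$ and covers $Z$. Put
$$
\Psi_r(\beta)=\max\{y^{-|\omega|}|\langle\beta\rangle_{\omega,J}|:\ |R|\le|\beta|+2,\ |J|=2r\}.
$$

Let $e$ have endpoints $i,j$, and let $(e,m)\notin Z$. By multilinearity, switching off $(e,m)$ subtracts
$$
\mu_e\,\mathbb P(g_e=m\mid R)\,\langle\beta\cup e\rangle_{\omega^+,\,J\triangle\{(i,m),(j,m)\}}\tag{A.5}
$$
from $\langle\beta\rangle_{\omega,J}$. Here $\omega^+$ adds the label $g_e=m$ to $R$ if the layer is light. The term is zero if $e\in\beta$ or if the probability vanishes.

Suppose $(i,m)\in J$, and switch off one by one all pairs covered by this site. At the end, $x_i^m$ occurs exactly once in the integrand, so the expectation is zero. Hence $\langle\beta\rangle_{\omega,J}$ is a sum of terms (A.5), at most one for each edge at $i$.

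In each term the source has moved along the edge, and the state has grown by at most two sites. Repeat until the moving source meets and cancels another source. The process ends because each step differentiates $f$. This gives
$$
|\langle\beta\rangle_{\omega,J}|\le y^{|\omega|}\sum_{\substack{(j,m)\in J\\ j\ne i}}\ \sum_{\pi:\,i\to j}t_{R,m}(\pi)\Psi_{r-1}(\beta\cup\pi),\qquad |J|=2r.\tag{A.6}
$$
In particular, $\Psi_r\le(2r-1)\mathcal T\Psi_{r-1}$.

**Step 3: removing a site.** Let $|\omega|\ge1$ and $|R|\le|\beta|+2$. Take a site $v$ from a smallest set of sites for $\omega$. Form $\omega'$ by switching on every pair that $v$ covers, and by forgetting its label if $v$ is a layer. Then $|\omega'|\le|\omega|-1$. We claim that
$$
|\langle\beta\rangle_{\omega,\emptyset}-\langle\beta\rangle_{\omega',\emptyset}|\le y^{|\omega|}\times
\begin{cases}\mathcal T\Psi_0(\beta),&v=(i,m),\\ 2\mathcal T'\Psi_0(\beta),&v\text{ is a layer}.\end{cases}\tag{A.7}
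$$

If $v=(i,m)$, pass from $\omega'$ to $\omega$ using (A.5). Each term has the two sources $(i,m)$ and $(j,m)$. Expanding from $(j,m)$ by (A.6) completes the edge to a closed trail at $i$.

If $v$ is a layer, switch off all pairs it covers, both in $\omega$ and in $\omega'$. The two resulting expectations agree, because the label of $v$ no longer matters. By (A.5) and (A.6), each of the two changes is bounded by an average, over the label $m$ of $v$, of sums over closed trails starting in layer $v$. This proves (A.7).

Apply (A.7) to a state attaining $\Psi_0(\beta)$. If that state has size zero, then $\Psi_0(\beta)=|\hat f(\beta)|$. Otherwise,
$$
\Psi_0(\beta)\le y^{-1}\Psi_0(\beta)+\mathcal T\Psi_0(\beta)+2\mathcal T'\Psi_0(\beta).
$$
In both cases $\Psi_0\le|\hat f|+\frac y{y-1}(\mathcal T\Psi_0+2\mathcal T'\Psi_0)$. For small $c$, (A.4) yields
$$
\|\Psi_0\|\le2\|\hat f\|.\tag{A.8}
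$$

**Step 4: comparison with $\mathbb Ef^2$.** Expand $f$ around $\mu\chi$, conditionally on $(g,x)$. Since $(1-2\max_lp_l)^D\ge1/2$ for small $c$, orthogonality gives
$$
\mathbb Ef^2\ge\frac12\sum_\beta\mathbb E\Big[f_\beta(\mu\chi)^2\prod_{e\in\beta}(1+\theta\chi_e)\Big].
$$
In case (b), Jensen's inequality now gives $\|\hat f\|^2\le2\mathbb Ef^2$.

In case (a), choose a spanning forest $\Gamma$ of $\beta$ and put $W_\beta=\prod_{e\in\Gamma}(1+\theta\chi_e)$. Every nonempty subforest has a leaf, so $\mathbb EW_\beta=1$. The full product over $\beta$ is at least $\lambda_\beta W_\beta$. By Jensen's inequality, $\tilde f(\beta)=\mathbb E\{W_\beta f_\beta(\mu\chi)\}$ satisfies $\|\tilde f\|^2\le2\mathbb Ef^2$.

Expand $W_\beta$ over subsets $\Gamma'\subseteq\Gamma$. Given $g$, let $J(\Gamma',g)$ be the set of $(i,m)$ at which $\Gamma'$ has an odd number of edges labeled $m$. Conditioning on the labels of $\Gamma'$ produces a state of size at most $|\Gamma'|$. Since $\theta y\le1$,
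$$
|\tilde f(\beta)-\hat f(\beta)|\le\mathbb E_g\sum_{\emptyset\ne\Gamma'\subseteq\Gamma}\Psi_{|J(\Gamma',g)|/2}(\beta)\le\sum_{r\ge1}\binom{2D}{2r}\Psi_r(\beta).
$$
For the last inequality, fix $g$. All the sets $J(\Gamma',g)$ lie in one set of at most $2D$ sites. The map $\Gamma'\mapsto J(\Gamma',g)$ is injective, because the symmetric difference of two distinct subforests has a leaf.

By (A.4) and (A.6), $\|\Psi_r\|\le(2r-1)!!\,(CD/N)^{r/2}\|\Psi_0\|$. Also $\binom{2D}{2r}(2r-1)!!\le(2D^2)^r/r!$. For $D\le cN^{1/5}$, it follows that
$$
\|\tilde f-\hat f\|\le\{\exp(CD^{5/2}N^{-1/2})-1\}\|\Psi_0\|\le\tfrac14\|\Psi_0\|.
$$
Together with (A.8), this gives $\|\hat f\|\le2\|\tilde f\|$. So in both cases $\|\Psi_0\|\le C(\mathbb Ef^2)^{1/2}$.

**Step 5: conclusion.** Apply (A.7) with $\beta=\emptyset$, $Z=\emptyset$, $R=\{g_l=g_{l'}=m\}$ and $v=l$. Since $\lambda_\emptyset=1$,
$$
|\mathbb E(f\mid g_l=g_{l'}=m)-\mathbb E(f\mid g_{l'}=m)|\le2y^2\|\mathcal T'\Psi_0\|\le C(D/k)^{1/2}(\mathbb Ef^2)^{1/2}.
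$$
Averaging over $m$ finishes the proof. ∎

### A.4 Proof of Theorem 3.1

**Step 1: the embedding.** Let $n_l=p_l\binom{|U_0|}2$ and $\nu_h(\psi)=\operatorname{avg}\{\psi(1+\theta\chi^h)\}$. Round $t$ has at most $N^{k+8}$ tests, and none depends on the entries inside $U_t$. Each satisfies $\operatorname{avg}\psi^2\le K$ and $|\psi|\le8K$.

Condition on $g$, $x$ and the tests. By Bernstein's inequality, with probability tending to one, uniformly in $l$ and $\psi$,
$$
n_l^{-1}\sum_{i<j\in U_t}\psi_{ij}\mathcal A_{ijl}-\nu_{g_l}(\psi)=O\big(\sqrt{Kk\log N/n_l}\big)=o(1).
$$
Hoeffding's inequality gives $\max_h|\operatorname{avg}\chi^h|=O(\log N/N)$. So the edge counts inside $U_0,\dots,U_T$ are uniformly $n_l\{1+O(\sqrt{\log N/n_l})\}$. Since $|\nu_h|\le2\sqrt K$, we obtain $\max_{l,\psi}|\hat\nu_l(\psi)-\nu_{g_l}(\psi)|=o(1)$.

On this event, every cell is a union of groups. For regular $g$, the small cells are exactly the cells consisting of one group. A test as in Proposition 3.1 gives $\nu_m-\nu_h\ge\theta/4$ for all $h\ne m$, so group $m$ is a cell from that round onward.

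**Step 2: the cascade.** Condition on a regular $g$ and on the data inside $U_0$, with the edge counts as above. After division by a common constant, the score of group $h$ is $\tilde\alpha_h=(1+o(1))\alpha_h(k)$, uniformly in $h$. Set $G_0=\emptyset$ and define
$$
v_t=1-|G_t|/M,\qquad G_{t+1}=\{h:\tilde\alpha_h+\tau/v_t>1+2\delta/3\},
$$
stopping if $v_t<1/\log M$. These sets increase. They are fixed by the conditioning, which leaves the law of the network outside $U_0$ unchanged.

For $t<T$, apply Proposition 3.1 on $U_{t+1}$ to each $m\in G_{t+1}\setminus G_t$, with the groups outside $G_t$ as the pool. There are at most $M$ applications, so all succeed with probability tending to one.

Suppose the groups of $G_t$ are cells after round $t$. They are then the $|G_t|$ small cells of highest score, so the algorithm tries the required pool in round $t+1$. By induction, every group of $G_t$ is a cell after round $t$.

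**Step 3: the number of rounds.** By Lemma A.1, for some $\varepsilon=o_P(1)$,
$$
v_{t+1}-\varepsilon\le F_k(1+3\delta/4-\tau/v_t).
$$
Fix $\eta>0$, and suppose $v_t>u_k(1+\delta)+\eta$ for all $t\le T$. For $t<T$, put $v=v_{t+1}-\varepsilon$. Then $v>u_k(1+\delta)$, so (2.1) gives
$$
F_k(1+\delta-\tau/v)<v\le F_k(1+3\delta/4-\tau/v_t).
$$
This forces both $\tau/v_t\le2$ and $\tau/v>\tau/v_t+\delta/4$. Since $v/v_{t+1}\to1$, we get $\tau/v_{t+1}\ge\tau/v_t+\delta/5$. Hence $\tau/v_{T-1}\ge(T-1)\delta/5>2$, a contradiction.

All but a fraction $u_k(1+\delta)+o_P(1)$ of the groups are therefore recovered exactly. By (3.1), this bounds both $\operatorname{err}$ and the normalized pairwise loss.

The pairwise loss is always at most $2+\frac M{L(L-1)}\sum_{l\ne l'}Y_{ll'}$. The second term is nonnegative, has mean $1$ and tends to $1$ in probability, so it is uniformly integrable. Taking expectations gives the bound on $\mathcal R$. ∎

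### A.5 Proof of Theorem 3.2

Let $z=1-\delta$ in part (a), and $z=(1-\theta)(1-\delta)$ in part (b). It suffices to prove $\mathcal R\ge u-o(1)$ whenever $F_k(z-\tau/u)\ge u$ and $u\ge\eta$ for a fixed $\eta>0$. In this situation $\tau/u\le1$.

A group with $\alpha_m(k)<1$ has fewer than $k$ heavy layers, and their total strength is at most $\alpha_m(k)$. This happens with probability at least $\eta$. The number of heavy layers in a group is binomial, so Chebyshev's inequality bounds its mean by $\max(2k,4/\eta)$. There are thus $o(L)$ heavy layers, and it is enough to consider light pairs $l,l'$.

Let $\mathcal W$ be the set of groups whose heavy layers have total strength at most $z-\tau/u$, and let $M'=|\mathcal W|$. Lemma A.1 gives $M'/M\ge u-o_P(1)$. Given the heavy labels, the variable
$$
\tau'=M'^{-2}\sum_{l\ {\rm light},\ g_l\in\mathcal W}a_l
$$
has mean at most $M\tau/M'$ and variance at most $M\tau/M'^3$. Hence $\tau'\le\tau/u+o_P(1)$.

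Now reveal the heavy labels. Reveal also which layers have labels outside $\mathcal W$, together with their labels and adjacency matrices. What remains is the model with the $M'$ groups of $\mathcal W$, and its light labels are independent and uniform. The estimator is still a polynomial of degree at most $D$ in the remaining data. With probability tending to one, $M'\ge\eta M/2$ and Proposition 3.2 applies with $\delta/2$ in place of $\delta$.

Suppose in addition that $g_l,g_{l'}\in\mathcal W$. Applying the proposition to the centered estimator gives, conditionally,
$$
\operatorname{Cov}(\hat Y_{ll'},Y_{ll'})\le C\{\operatorname{Var}(\hat Y_{ll'})\}^{1/2}/M'.
$$
So the conditional mean squared error is at least $\operatorname{Var}(Y_{ll'})-C^2/M'^2=(1-o(1))/M'$.

Given $\mathcal W$, both labels lie in $\mathcal W$ with probability $(M'/M)^2$. Since $M/M'\le2/\eta$ on the event considered, uniformly over light pairs,
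$$
M\,\mathbb E(\hat Y_{ll'}-Y_{ll'})^2\ge\mathbb E(M'/M)-o(1)\ge u-o(1).\qquad∎
$$

### A.6 Proofs of the Corollaries

*Corollary 3.1.* Suppose $0<u\le F_k(z)$ with $z=1+\delta/2-\tau/u$. Then $z\ge0$, and $\tau=u(1+\delta/2-z)\le\tau_k^*+\delta/2$. So $\tau\ge\tau_k^*+\delta$ implies $u_k(1+\delta/2)=0$, and Theorem 3.1 applies with $\delta/2$.

Conversely, $F_k$ is a right-continuous step function, so $\tau_k^*$ is attained at some $z$. If $\tau\le\tau_k^*-\delta$, then $u=F_k(z)\ge\delta$ and $z+\tau/u\le1-\delta$. Thus $u_k(1-\delta)\ge\delta$. ∎

*Corollary 3.2.* Put $\bar\alpha=\Phi(k)-\tau$. We show that $\alpha_1(k)=\bar\alpha+o_P(1+\bar\alpha)$. Along a subsequence with bounded $k$, both quantities tend to zero, so assume $k\to\infty$.

Let $k'$ be the number of the $\min(kM,L)$ strongest layers that fall in group 1. Their total strength is $\alpha_1(k')$, which has mean $\bar\alpha$ and variance at most $\bar\alpha\max_la_l$.

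If $kM\le L$, then $k'/k\to1$ in probability. If $kM>L$, then $k'=L_1\le(1+o_P(1))k$. The map $j\mapsto\alpha_1(j)$ is nondecreasing and concave, vanishes at $0$, and is constant for $j\ge L_1$. In both cases, therefore, $\alpha_1(k)=(1+o_P(1))\alpha_1(k')$.

By (2.1), $\Phi(k)\ge1+\delta$ now gives $u_k(1+\delta/2)\to0$, and $\Phi(k)\le1-\delta$ gives $u_k(1-\delta/2)\to1$. ∎

### A.7 Proof of Theorem 3.3

Call group $m$ *weak* if $\sigma_m\le1-\delta$. Let $\mathbb Q$ be the law of $(g,\mathcal A)$ in which each layer of a weak group is replaced by an independent Erdős–Rényi graph of density $p_l$.

We use the standard second-moment calculation (Mossel, Neeman and Sly, 2015). Given $g$, the likelihood ratio of a weak group has second moment
$$
\mathbb E\prod_{l:\,g_l=m}\prod_{i<j}\Big(1+\frac{\theta^2p_l}{1-p_l}z_iz_j\Big)\le\mathbb E\exp\Big\{\frac{\sigma'}{2N}\Big(\sum_iz_i\Big)^2\Big\}\le(1-\sigma')^{-1/2}.
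$$
Here the $z_i$ are independent uniform signs, and $\sigma'=\sigma_m/(1-\max_lp_l)\le1-\delta/2$. The groups are independent given $g$, so $\operatorname{KL}(\mathbb P\Vert\mathbb Q)\le CM$.

Fix $\eta>0$. Let $\mathcal E$ be the event that, for some permutation of the labels, at least $\eta L$ layers of weak groups are labeled correctly. Under $\mathbb Q$, the data can be generated from the set $I$ of layers in weak groups, the labels outside $I$, and independent randomness. A union bound over $I$, the permutation, and the correctly labeled subset of $I$ gives
$$
\mathbb Q(\mathcal E)\le4^LM!\,M^{-\eta L}.
$$
By the data-processing inequality,
$$
\mathbb P(\mathcal E)\le\frac{CM+\log2}{\eta L\log M-L\log4-M\log M}\to0 .
$$
By Lemma A.1 and (3.1), the weak groups contain a fraction $\mathbb P(\sigma_1\le1-\delta)+o_P(1)$ of the layers. This proves the lower bound.

For $k=\lceil2L/M\rceil$, we have $\alpha_1(k)=\sigma_1$ with probability tending to one. So $u_k(1+\delta)\le F_k(1+\delta)\le\mathbb P(\sigma_1\le1+\delta)+o(1)$, and Theorem 3.1 gives the upper bound. ∎
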